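# Recover quantized data at the optimal rate without adding noise: a random-factor model of fixed rank

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for recovering a low-rank matrix from coarsely quantized entries rely on noise added before the quantizer. For worst-case matrices this noise is indispensable. This paper shows that it is not needed when the factors are random. The rank is fixed and at least two, and the factors are drawn from unknown densities in a given compact family of Lipschitz densities, each positive on a bounded connected set. Every row and column is assumed to cross a nonzero quantization boundary, and at least two such boundaries must be crossed in total. Three levels can therefore suffice.

Suppose that each entry of an $m\times n$ matrix is observed with probability $f$, and let $\lambda=\log(m+n)/(f\min(m,n))$. For small $\lambda$ and any known Gaussian noise level $\sigma\in[0,1]$, a polynomial-time method recovers every entry with error $O(\lambda+\sqrt{\sigma\lambda})$ with high probability. No method achieves a better order when $m$ and $n$ are polynomially related. The optimal error without noise is thus the square of the optimal error at constant noise. With two levels, or with rank one and three levels, consistent noise-free recovery can be impossible. The guarantee extends to a union of distinguishable subspaces when enough entries are observed. The constants are not explicit.

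**Keywords:** Quantization, Data recovery, Matrix completion, Data privacy, Subspace clustering

## 1 Introduction

A smart meter can mask a load curve by reporting only a few power levels. Wang, Wang and Xiong [1] studied a framework in which each household adds noise to its readings and then quantizes them. A center with reports from many households recovers the loads through their low-dimensional structure. For $m$ time instants and subspace dimension $d$, their root-mean-square error bound is $O(\sqrt{d^3/m})$.

The noise in this framework is meant to protect the users, but it is also what makes the analysis work. The constants in the bound diverge as the noise vanishes. This reflects a real obstruction, pointed out by Davenport et al. [2]: without noise, very different low-rank matrices can have identical quantized entries. Nevertheless, one experiment in [1] (their Fig. 10) recovers real loads when no noise is added. This leaves open whether quantization by itself hides anything from a party with many users' reports, and how the attainable accuracy depends on the noise level.

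This paper answers both questions for random factors of fixed dimension $d\ge2$, under the regularity and crossing conditions of Definition 1. With about $N$ observations in each row and column of a square matrix, the optimal entrywise error is, apart from logarithms,

$$\frac1N+\sqrt{\frac{\sigma}{N}}.$$

The upper and lower bounds below also match in their logarithmic factors.

The rate $1/N$ has a simple source. Among $N$ entries of a column, a few lie within $1/N$ of a boundary, and these act as nearly exact equations. The difficulty is that both factors are unknown. An error in one factor passes into the estimate of the other, and more data do not average it away. The main step of the proof shows that the error passes through a Radon-type operator whose iterates remove everything except linear changes of coordinates. Those changes do not alter the matrix. With a single boundary, projective changes survive as well, which explains the role of the third level.

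Section 2 formulates the problem and reviews related work. Section 3 states the results, Section 4 describes the algorithm, and Section 5 concludes. All proofs are in Appendices 1–7.

## 2 Framework of quantized data collection and recovery

### 2.1 Problem formulation

The matrix $L^*\in\mathbb R^{m\times n}$ contains the loads of $n$ users at $m$ time instants. For one group of users,

$$L^*_{ij}=\langle u_i,v_j\rangle,\qquad u_i\sim\mu,\quad v_j\sim\nu,$$

where $\mu,\nu$ are probability densities on $\mathbb R^d$ and all factors are independent. Several groups are treated in Section 3.4.

The quantizer has fixed boundaries $-\infty=\omega_0<\omega_1<\dots<\omega_K=\infty$ and reports

$$Y_{ij}=l\quad\text{if}\quad L^*_{ij}+\sigma Z_{ij}\in[\omega_{l-1},\omega_l).$$

The $Z_{ij}$ are independent standard Gaussian variables, and $\sigma=0$ is allowed. Each entry belongs to the observed set $\Omega$ independently with probability $f$. The center knows $d,\sigma,f$ and the boundaries. Put

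$$N=f\min(m,n),\qquad \lambda=\frac{\log(m+n)}{N}.$$

For a matrix, $\|\cdot\|_\infty$ denotes the largest absolute entry.

**(P1)** *Can $L^*$ be recovered from $Y_\Omega$ when $\sigma=0$ and $\mu,\nu$ are unknown?*

**(P2)** *What is the smallest achievable error at each noise level?*

Let $\mathcal B$ be the set of finite nonzero boundaries, and let $\Phi$ be the standard Gaussian distribution function. Define

$$G_0(t)=\#\{\omega\in\mathcal B:t\ge\omega\},\qquad G_h(t)=\sum_{\omega\in\mathcal B}\Phi\Big(\frac{t-\omega}{h}\Big)\quad(h>0).$$

The center can compute $y_{ij}=G_0(L^*_{ij}+\sigma Z_{ij})$ from $Y_{ij}$. Its conditional mean is $G_\sigma(L^*_{ij})$.

### 2.2 Related work

The likelihood-based guarantees in [1–5] hold for worst-case matrices and require noise. Without noise, one can predict missing signs [6] or estimate the matrix of quantized values [7]. Neither task locates an entry inside its quantization bin.

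When one factor is known, each column is a quantized regression problem. Errors of order $1/N$ without noise are known in that setting [8–10], as is the transition to $\sqrt{\sigma/N}$ for Gaussian designs [11, 12]. Recent lower bounds for one-bit sensing appear in [13]. The form of the rate below comes from this literature. The contribution here is to attain it with both factors and both distributions unknown.

The closest results with unknown positions concern random geometric graphs [14–16], where points are uniform on a known space. In the dense regime, their guarantees do not go below order $n^{-1/2}$. Uniqueness theorems for ordinal embedding and unfolding [17–19] are related to Lemma 3, but they use comparisons between entries. I am not aware of an earlier consistency theorem for (P1), or of an error below order $n^{-1/2}$ for thresholded inner products of unknown vectors in dimension at least two.

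Several tools are borrowed:

- alternating estimation with fresh samples [20];
- smoothing of a threshold [21], and the matching loss [22];
- a local fundamental theorem of projective geometry [23];
- the two-norm argument of Doeblin and Fortet [24];
- search over a block approximation [25];
- the dissimilarity between columns used in [26].

## 3 Results: theoretical

### 3.1 Data recovery guarantee

Write $\mathcal U=\{\mu>0\}$ and $\mathcal V=\{\nu>0\}$. The supports of $\mu$ and $\nu$ are their closures.

**Definition 1** *The pair $(\mu,\nu)$ is $\kappa$-admissible if the following hold.*

*(A1) Both densities are $\kappa$-Lipschitz on $\mathbb R^d$ and vanish outside the ball of radius $\kappa$. The sets $\mathcal U,\mathcal V$ are connected.*

*(A2) For every $v\in\operatorname{supp}\nu$ there is $u$ with $\mu(u)\ge1/\kappa$ and $\langle u,v\rangle\in\mathcal B$. The same holds with $\mu$ and $\nu$ exchanged.*

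*(A3) The set $\{\langle u,v\rangle:u\in\mathcal U,v\in\mathcal V\}$ contains at least two elements of $\mathcal B$.*

Condition (A2) says that every row and column crosses some boundary. Some condition of this kind is needed, since a load that stays in one bin produces a constant report. Condition (A3) ensures that at least three levels occur.

No symmetry is assumed. For example, take any Lipschitz densities with $\mathcal U=\mathcal V=(1,3)^d$, and take the boundaries $2.5d$ and $3.5d$. The pair is admissible for some $\kappa$, and all loads are positive.

**Theorem 1** *Fix $d\ge2$, the quantizer, $\kappa$, and a family $\mathcal P$ of $\kappa$-admissible pairs that is closed under uniform limits. There are a constant $C$ and a polynomial-time estimator $\hat L$ with the following property. For every $(\mu,\nu)\in\mathcal P$, every $\sigma\in[0,1]$, and all $f,m,n$ with $N\ge C\log(m+n)$,*

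$$\|\hat L-L^*\|_\infty\le C\big(\lambda+\sqrt{\sigma\lambda}\big)\tag{1}$$

*with probability at least $1-1/(m+n)$.*

The estimator depends on $\mathcal P$ but not on the pair. The constant and the exponent of the running time depend on $d$, the quantizer and $\mathcal P$. The family may be infinite-dimensional. One example, for large $\kappa$, consists of all pairs of $\kappa$-Lipschitz densities within a factor two of a given admissible pair.

Three features of the theorem deserve comment.

(1) **Recovery without noise.** For $\sigma=0$, $m=n$ and constant $f$, the error is $O(\log n/n)$.

(2) **Recovery of every reading.** The bound is entrywise and includes the lost entries.

(3) **Missing data.** For square matrices, the error tends to zero as soon as the number of observations per column grows faster than $\log n$.

### 3.2 Fundamental limit of any recovery method

**Theorem 2** *Fix the quantizer and an admissible pair, and put $\lambda_0=\log(\min(m,n))/N$. There is $c>0$ such that*

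$$\|\hat L-L^*\|_\infty\ge c\big(\lambda_0+\sqrt{\sigma\lambda_0}\big)$$

*with probability tending to one as $\min(m,n)\to\infty$. This holds uniformly over $\sigma\in[0,1]$, over $f$ with $\lambda_0\le1$, and over all estimators, including those that know $\mu$ and $\nu$.*

When $m$ and $n$ are polynomially related, $\lambda_0$ and $\lambda$ have the same order, so (1) is optimal. The proof gives one factor to the estimator for free. Ignorance of that factor and of both distributions therefore costs only a constant.

### 3.3 Privacy from the recovery perspective

Theorems 1 and 2 apply to an intruder as well as to the center. Under their assumptions, take $n\le m$ polynomially related. The number of users needed to determine all readings within a small error $\varepsilon$ is of order

$$\frac{\log m}{f}\Big(\frac1\varepsilon+\frac{\sigma}{\varepsilon^2}\Big).$$

Quantization accounts for the first term and noise for the second. Noise of size $\sigma\le\varepsilon$ does not change the order.

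Two levels, or rank one, can leave an ambiguity that no number of users removes.

**Proposition 1** *Let $\sigma=0$, and let $(\mu,\nu)$ satisfy (A1) and (A2). Suppose that either*

*(a) $K=2$; or*

*(b) $d=1$, $K=3$, and the factors and both finite boundaries are positive.*

*Then there is another pair satisfying (A1) and (A2), possibly with a larger $\kappa$, and a coupling of the two models with identical reports. Under this coupling, the root-mean-square difference of the two matrices converges in probability to a positive constant as $\min(m,n)\to\infty$.*

### 3.4 Clustering guarantee

Now let there be $p$ groups, of sizes $n_1,\dots,n_p$. Row $i$ carries vectors $(u_i^{(1)},\dots,u_i^{(p)})$. These tuples are independent across rows and share an arbitrary joint law with marginals $\mu_g$. A user in group $g$ has an independent $v_j\sim\nu_g$ and loads $\langle u_i^{(g)},v_j\rangle$. The columns then lie in a union of $p$ subspaces, which may intersect.

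Call the groups *distinguishable* if

$$\mathbb P\big(G_0(\langle u^{(g)},v\rangle)\ne G_0(\langle u^{(g')},v'\rangle)\big)>0$$

whenever $g\ne g'$, $v\in\operatorname{supp}\nu_g$ and $v'\in\operatorname{supp}\nu_{g'}$. Under (A2), this holds when the $u^{(g)}$ are independent.

**Proposition 2** *In the setting of Theorem 1, fix $p$ distinguishable groups with $(\mu_g,\nu_g)\in\mathcal P$, and suppose that $p$ is known. There is $C$, depending also on their laws, with the following property. If $\min(f^2m,\,f\min_gn_g)\ge C\log(m+n)$, then with probability at least $1-(p+1)/m$ a polynomial-time method clusters all users exactly and achieves (1) in every group, with $n_g$ in place of $n$.*

## 4 Alternating regression with a shrinking bandwidth

The algorithm attaches a label in $\mathbb R^d$ to each row and column. Suppose that a batch $I$ of rows has labels $\hat u_i$. A new column $j$ receives the label that minimizes the convex function

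$$\ell(z)=\frac1{f|I|}\sum_{i\in I:\,(i,j)\in\Omega}\Big[\Gamma_h(\langle\hat u_i,z\rangle)-y_{ij}\langle\hat u_i,z\rangle\Big],\qquad \Gamma_h'=G_h,\tag{2}$$

over a ball of large constant radius. Rows are labelled from a batch of columns in the same way.

Split the rows into halves, and likewise the columns. For each of the four resulting target blocks, use the opposite halves as a training pool and run the following steps. The constants are chosen in Appendix 5.

1. **Initialize.** Take $n_0=\lfloor\min(m,n)/4\rfloor$ training rows and $n_0$ training columns. Construct the coarse labelling rule of Lemma 6, and apply it to a fresh batch of rows of the size used in the first phase.

2. **Refine.** Run one phase for each $\varepsilon\in\{\varepsilon_0,\varepsilon_0/2,\dots\}$ with $\varepsilon\ge C_3(\lambda+\sqrt{\sigma\lambda})$. A phase uses
$$h=\sqrt{\sigma^2+C_1^2\varepsilon^2},\qquad |I|=\Big\lceil\frac{C_2h\log(m+n)}{f\varepsilon^2}\Big\rceil.\tag{3}$$
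It labels $2J$ fresh batches, alternately columns and rows, each from the preceding batch.

3. **Output.** Keep the last values in (3). From the last row batch, label the target columns and one more training batch of columns. From that batch, label the target rows. Return $\hat L_{ij}=\langle\hat u_i,\hat v_j\rangle$.

## 5 Conclusion and discussions

For admissible random factors of fixed dimension at least two, noise before the quantizer is unnecessary for recovery. The optimal entrywise error is of order $\lambda+\sqrt{\sigma\lambda}$ for polynomially related dimensions, and it is attained in polynomial time. In this model, quantization to three or more active levels gives no lasting protection against a party with many users' reports.

The constants come from compactness, and the initialization is not meant to be practical. The dependence on $d$, the gross corruptions allowed in [1], and factors that are correlated in time are not addressed here.

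## Appendix 1

### Supporting estimates

Constants $c,C>0$ may change from line to line. In Appendices 1–5 they depend only on $d$, the quantizer, $\kappa$ and $\mathcal P$. By Arzelà–Ascoli, $\mathcal P$ is compact. Every lemma also holds with rows and columns exchanged. Throughout, $0<h\le2$ and $k_h=G_h'$, so that $\int k_h\le K$.

By (A2), both supports lie in the annulus

$$\mathcal A=\Big\{x:\min_{\omega\in\mathcal B}|\omega|/\kappa\le\|x\|\le\kappa\Big\}.$$

The densities are bounded, so their second-moment matrices lie between $cI$ and $CI$. Two elementary facts will be used repeatedly.

**(E1) Slices.** Let $g$ be Lipschitz with bounded support, and let $\|v\|$ lie between two positive constants. Then

$$\int F(\langle u,v\rangle)g(u)\,du=\int F(t)\rho(t,v)\,dt,$$

where $\rho$ is bounded and Lipschitz in $(t,v)$. To see this, complete $v$ locally to a basis and change variables. The same holds for two linear forms given by $v,v'$ when the area $|v\wedge v'|$ is at least $\tau$, with constants depending on $\tau$.

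In particular, $\langle u,v\rangle$ has a bounded density for $u\sim\mu$ and $v\in\mathcal A$. Also,

$$H_h(v)=\int k_h(\langle u,v\rangle)\,uu^T\mu(u)\,du$$

is bounded and Lipschitz on $\mathcal A$, uniformly in $h$.

**(E2) Weak limits.** The function $(\sigma,t)\mapsto G_\sigma(t)$ is bounded, and continuous outside $\{0\}\times\mathcal B$. Hence $\mathbb E(G_\sigma(X)-G_\sigma(X'))^2$ is continuous under convergence of $\sigma$ and weak convergence of $(X,X')$, provided the limiting variables have no atoms in $\mathcal B$.

**Lemma 1** *If $z$ is within distance $c$ of $\operatorname{supp}\nu$, then*

$$\int\mathbf 1\{\operatorname{dist}(\langle u,z\rangle,\mathcal B)\le h\}\,uu^T\mu(u)\,du\succeq chI,\qquad H_h(z)\succeq c_0I.\tag{4}$$

*For $v\in\operatorname{supp}\nu$, $\|z\|\le R$ and $\sigma\in[0,1]$,*

$$\int\big(G_\sigma(\langle u,z\rangle)-G_\sigma(\langle u,v\rangle)\big)^2\mu(u)\,du\ge c_R\|z-v\|^2.\tag{5}$$

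*Proof* Let $v\in\operatorname{supp}\nu$. By (A1) and (A2), $\mu\ge1/(2\kappa)$ on a ball of radius $1/(2\kappa^2)$ centered on some hyperplane $\langle\cdot,v\rangle=\omega\in\mathcal B$. If $\|z-v\|$ and $|t-\omega|$ are below a small constant, the hyperplane $\langle\cdot,z\rangle=t$ cuts a disc of radius at least $c$ from this ball. It is also at distance at least $c$ from the origin. Every unit linear form therefore has mean square at least $c$ on the disc. Integrating over $t$ gives (4).

For $\sigma>0$, put $w=z-v$. By (4),

$$\int\big(G_\sigma(\langle u,z\rangle)-G_\sigma(\langle u,v\rangle)\big)\langle u,w\rangle\mu(u)\,du=\int_0^1w^TH_\sigma(v+sw)w\,ds\ge c_R\|w\|^2.$$

Cauchy–Schwarz gives (5). The case $\sigma=0$ follows from (E2). □

## Appendix 2

### Rigidity of two boundaries

Say that $v$ *crosses* $\omega$ if $\langle u,v\rangle=\omega$ for some $u\in\mathcal U$. For each $\omega\in\mathcal B$, the points of $\mathcal V$ that cross it form an open set. These sets cover the connected set $\mathcal V$, and at least two are nonempty. Hence

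$$\text{a nonempty open subset of }\mathcal V\text{ crosses two distinct }\omega,\omega'\in\mathcal B.\tag{6}$$

**Lemma 2 (infinitesimal rigidity)** *Let $a:\mathcal U\to\mathbb R^d$ and $b:\mathcal V\to\mathbb R^d$ be continuous. Suppose that $\langle a(u),v\rangle=\langle u,b(v)\rangle$ whenever $\langle u,v\rangle\in\mathcal B$. Then $a(u)=Bu$ for a matrix $B$.*

*Proof* Fix $u_0\in\mathcal U$, and choose $v_0\in\mathcal V$ with $\langle u_0,v_0\rangle=\omega\in\mathcal B$. For matrices $A$ near $I$, the fields $A^{-1}a(Au)$ and $A^Tb(A^{-T}v)$ satisfy the hypothesis near $(u_0,v_0)$. Average them against a smooth approximate identity in $A$. Since $GL_d$ acts transitively on nonzero vectors, this gives smooth fields $\tilde a,\tilde b$. They satisfy the hypothesis on fixed small balls around $u_0,v_0$, and they approximate $a,b$ uniformly there.

Let $\langle u,v\rangle=\omega$ in these balls, and let $x\perp v$. The function $t\mapsto\langle\tilde a(u+tx),v\rangle$ is affine near zero, so

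$$\langle D^2\tilde a(u)[x,x],v\rangle=0.$$

Because $\omega\ne0$, for fixed $u$ this holds on an open cone of vectors $v$. Substituting $x=\|v\|^2w-\langle w,v\rangle v$ gives a polynomial identity, so it holds for all $v$ and all $x\perp v$. Thus $D^2\tilde a(u)[x,x]$ is always parallel to $x$. A quadratic map with this property has the form $2\langle\gamma(u),x\rangle x$. In coordinates,

$$\partial_j\partial_k\tilde a_i=\gamma_j\mathbf 1_{i=k}+\gamma_k\mathbf 1_{i=j}.$$

For $k\ne l$, symmetry of third derivatives gives $\partial_l\gamma_l=0$ and $2\partial_l\gamma_k=\partial_k\gamma_l$. Since $d\ge2$, exchanging $k$ and $l$ shows that $\gamma$ is constant.

It follows that $\tilde a$ lies in the finite-dimensional space of fields

$$u\mapsto a_0+Bu+\langle\gamma,u\rangle u.$$

Passing to the limit, $a$ has this form near $u_0$. By connectedness it has this form, with the same coefficients, throughout $\mathcal U$.

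If $v$ crosses $\omega$, the points $u\in\mathcal U$ with $\langle u,v\rangle=\omega$ span $\mathbb R^d$. The hypothesis then gives

$$b(v)=B^Tv+\omega\gamma+\langle a_0,v\rangle v/\omega.$$

On the open set in (6), comparing the two formulas gives $\omega\omega'\gamma=\langle a_0,v\rangle v$. This forces $a_0=\gamma=0$. □

The next lemma uses the following theorem of Shiffman [23, Theorem 3].

*Let $U$ be a connected open subset of real projective space of dimension $d\ge2$. Let $\mathcal L$ be an open family of lines that meet $U$ and together cover it. Suppose that a continuous injection from $U$ into the same projective space maps the intersection of $U$ with each line of $\mathcal L$ into a line. Then it is the restriction of a projective transformation.*

**Lemma 3 (global rigidity)** *Let $(\mu,\nu),(\mu',\nu')\in\mathcal P$. Let $\pi_1$ be a coupling of $\mu,\mu'$, and $\pi_2$ a coupling of $\nu,\nu'$. Suppose that for some $\sigma\in[0,1]$,*

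$$G_\sigma(\langle u,v\rangle)=G_\sigma(\langle u',v'\rangle)\qquad(\pi_1\otimes\pi_2)\text{-almost everywhere}.$$

*Then $u'=Au$ and $v'=A^{-T}v$ almost everywhere, for a matrix with $\|A\|,\|A^{-1}\|\le C$.*

*Proof* It suffices to prove $u'=Au$. The bounds on $A$ then follow by comparing second-moment matrices, and $A^Tv'=v$ follows from (5).

If $\sigma>0$, then $G_\sigma$ is injective, so $\langle u,v\rangle=\langle u',v'\rangle$. Multiplying by $v'$ and integrating against $\pi_2$ gives $u'=Au$.

Now let $\sigma=0$. The map $u\mapsto G_0(\langle u,\cdot\rangle)\in L^2(\nu)$ is continuous. By the transpose of (5), it is injective on $\operatorname{supp}\mu$. The same holds for the primed pair. By continuity, the two functions agree in $L^2(\pi_2)$ for every $(u,u')\in\operatorname{supp}\pi_1$. This compact support is therefore the graph of a continuous injection $\alpha$. Likewise, $\operatorname{supp}\pi_2$ is the graph of a continuous injection $\beta$. Approaching a boundary from both sides gives

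$$\langle u,v\rangle=\omega\in\mathcal B\ \Longrightarrow\ \langle\alpha(u),\beta(v)\rangle=\omega\qquad(u\in\mathcal U,\ v\in\mathcal V).\tag{7}$$

Let $\mathcal L$ consist of the lines that meet $\mathcal U$ and lie in a hyperplane $\langle\cdot,v\rangle=\omega$ with $v\in\mathcal V$ and $\omega\in\mathcal B$. These lines cover $\mathcal U$. A line $u+\mathbb Rx$ lies in that hyperplane exactly when $\langle u,v\rangle=\omega$ and $\langle x,v\rangle=0$. These are two independent equations in $v$. Hence $\mathcal L$ is open, and the solutions in $\mathcal V$ form a relatively open subset of an affine space of dimension $d-2$.

By invariance of domain, the image of this solution set under $\beta$ has an affine hull of dimension at least $d-2$. By (7), the hull misses the origin, so its linear span has dimension at least $d-1$. Using (7) again, $\alpha$ maps the part of the line inside $\mathcal U$ into a line. Shiffman's theorem shows that $\alpha$ is projective on $\mathcal U$.

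For $v$ in the set (6), $\alpha$ maps the parallel hyperplanes at levels $\omega,\omega'$ to parallel hyperplanes. Their intersection at infinity therefore stays at infinity. As $v$ varies, these intersections cover an open part of the hyperplane at infinity. Thus $\alpha$ is affine, say $\alpha(u)=Au+a_0$.

For the same $v$, the affine function $u\mapsto\langle Au+a_0,\beta(v)\rangle-\langle u,v\rangle$ vanishes on two parallel hyperplanes, and hence everywhere. So $\langle a_0,A^{-T}v\rangle=0$ on an open set, which gives $a_0=0$. □

## Appendix 3

### Contraction of the linearized iteration

For a bounded measurable field $\delta:\mathcal A\to\mathbb R^d$, define

$$(T\delta)(v)=H^\dagger(v)\int k_h(\langle u,v\rangle)\langle\delta(u),v\rangle\,u\,\mu(u)\,du.$$

Here $H^\dagger(v)$ is obtained by raising the eigenvalues of $H_h(v)$ to at least $c_0$ and inverting. It is bounded and Lipschitz on $\mathcal A$, and equals $H_h(v)^{-1}$ on $\operatorname{supp}\nu$. Let $T'$ be the corresponding operator with rows and columns exchanged, and put $S=T'T$. For fields, $\|\cdot\|_\infty$ is the supremum of the Euclidean norm.

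**Lemma 4** *There are constants $M,J\ge1$, uniform over $h$ and $\mathcal P$, with the following properties. Every alternating product of $T$ and $T'$ has norm at most $M$ in $\|\cdot\|_\infty$. For every $\delta$ there is a matrix $B$ such that*

$$\|B\|\le C\|\delta\|_\infty,\qquad\sup_{u\in\operatorname{supp}\mu}\|S^J\delta(u)-Bu\|\le\tfrac1{16}\|\delta\|_\infty.$$

*Proof*

**Step 1: smoothing.** By (E1), $T$ and $T'$ are bounded. Apart from a bounded Lipschitz matrix factor depending on $u$, the vector $S\delta(u)$ is

$$\iint k_h(\langle u,v\rangle)\,k_h(\langle u',v\rangle)\,\big(u^TH^\dagger(v)u'\big)\,vv^T\delta(u')\,\nu(v)\mu(u')\,dv\,du'.$$

Write $S=S_1+S_2$, where $S_1$ includes a Lipschitz cutoff that is zero for $|u\wedge u'|\le\tau$ and one for $|u\wedge u'|\ge2\tau$. By the two-form version of (E1), the supremum and the Lipschitz constant of $S_1\delta$ are at most $C_\tau\|\delta\|_{L^2(\mu)}$.

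In $S_2$, the point $u'$ lies in a tube of radius $C\tau$ around $\mathbb Ru$. Integrating first along the tube, and also using (E1), gives

$$\int_{\rm tube}k_h(\langle u',v\rangle)\mu(u')\,du'\le C\min\Big(1,\frac{\tau}{|\langle u,v\rangle|}\Big).$$

Since $0\notin\mathcal B$, the function $k_h$ is bounded near zero uniformly in $h$. Splitting the integral in $v$ at $|\langle u,v\rangle|=\sqrt\tau$ gives, for small $\tau$,

$$\|S_2\delta\|_\infty\le C\sqrt\tau\,\|\delta\|_\infty.$$

**Step 2: bounded iterates.** Consider the $L^2$ space with weight $k_h(\langle u,v\rangle)\mu(u)\nu(v)$. By the normal equations, $\langle u,T\delta(v)\rangle$ is the orthogonal projection of $\langle\delta(u),v\rangle$ onto the functions of the form $\langle u,b(v)\rangle$. The corresponding statement holds for $T'$.

By (4) and (E1), the weighted norm of $\langle\delta(u),v\rangle$ is equivalent to $\|\delta\|_{L^2(\mu)}$. Hence $\|S^j\delta\|_{L^2(\mu)}\le C\|\delta\|_{L^2(\mu)}$ for all $j$. Choose $\tau$ so that $S_2$ has norm at most $1/2$. Iterating gives

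$$\|S^j\delta\|_\infty\le2^{-j}\|\delta\|_\infty+C\|\delta\|_{L^2(\mu)}.\tag{8}$$

Together with its transpose, this proves the existence of $M$.

Now collect all fields $S^j\delta$ and $TS^j\delta$ with $j\ge1$ and $\|\delta\|_\infty\le1$, over all $h$ and all pairs in $\mathcal P$. Each is the image under $S$ or $TT'$ of a field bounded by $M$. Step 1, for arbitrarily small $\tau$, shows that this collection is precompact in $C(\mathcal A;\mathbb R^d)$.

**Step 3: the limits are linear.** For $a=S^j\delta$ in this collection, put

$$\mathcal E(a)=\iint\big(\langle a(u),v\rangle-\langle u,Ta(v)\rangle\big)^2k_h(\langle u,v\rangle)\mu(u)\nu(v)\,du\,dv.$$

I claim that for each $\theta\in(0,1)$ there is $\eta>0$ such that $\mathcal E(a)\le\eta$ implies $\|a-Bu\|_{L^2(\mu)}\le\theta$ for some $B$.

Otherwise, take counterexamples with $\mathcal E(a)\to0$. Along a subsequence, the densities and the fields $a,Ta$ converge uniformly. Every neighborhood of a point with $\langle u,v\rangle\in\mathcal B$ has $k_h(\langle u,v\rangle)\,du\,dv$-measure bounded below uniformly in $h$. The limiting fields must therefore satisfy the hypothesis of Lemma 2 for the limiting pair. So the limit of $a$ is linear on the limiting set $\mathcal U$, a contradiction.

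By Pythagoras, $\sum_j\mathcal E(S^j\delta)\le C$. Some $1\le j\le1+C/\eta$ thus satisfies the claim, with a matrix of norm at most $C$. On the supports, $T(Bu)=B^Tv$ and $S(Bu)=Bu$. Applying (8) to $S^j\delta-Bu$ gives

$$\sup_{\operatorname{supp}\mu}\|S^{j+i}\delta-Bu\|\le C2^{-i}+C\theta\qquad(i\ge0).$$

Choose $\theta$ small and then $J$ large. □

## Appendix 4

### One regression step

**Lemma 5** *Let $(u_i,\delta_i)$, $i\in I$, be independent and identically distributed, with $u_i\sim\mu$ and $\|\delta_i\|\le\varepsilon$. Put*

$$\hat u_i=u_i+\delta_i,\qquad\bar\delta(u)=\mathbb E[\delta_i\mid u_i=u],\qquad N'=f|I|.$$

*A column with factor $v\in\operatorname{supp}\nu$ is observed on these rows, with independent noise and losses. Suppose that*

$$\sigma\le h,\qquad\varepsilon\le ch,\qquad h^2-\sigma^2\le ch,\qquad s\ge1,\qquad N'h\ge Cs.$$

*With probability at least $1-Ce^{-s}$, the function (2) has a unique minimizer $\hat v$ on $\mathbb R^d$, and*

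$$\|\hat v-v+T\bar\delta(v)\|\le C\Big(\frac{\varepsilon^2}{h}+h^2-\sigma^2+\sqrt{\frac{hs}{N'}}\Big).\tag{9}$$

*Proof* Put $z_0=v-T\bar\delta(v)$, $t_i=\langle u_i,v\rangle$ and $\Delta_i=\langle\hat u_i,z_0\rangle-t_i$. Then

$$\Delta_i=\langle\delta_i,v\rangle-\langle u_i,T\bar\delta(v)\rangle+O(\varepsilon^2),\qquad|\Delta_i|\le C\varepsilon\le h.$$

For $|\Delta|\le h$ we have $|G_h''(t+\Delta)|\le Ck_{2h}(t)/h$. Taylor's formula and (E1) give

$$\mathbb E\nabla\ell(z_0)=\mathbb E\big[(G_h-G_\sigma)(t_i)\hat u_i\big]+\mathbb E\big[k_h(t_i)\Delta_i\hat u_i\big]+O(\varepsilon^2/h).$$

The second term is $O(\varepsilon^2)$, because its linear part vanishes by the definition of $T$.

For the first term, each summand of $G_h-G_\sigma$ is odd about its boundary, almost everywhere. Its absolute integral is $O(h-\sigma)$, and its absolute first moment about the boundary is $(h^2-\sigma^2)/2$. The slices of $u\mu(u)$ are Lipschitz, so this term is

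$$O\big(h^2-\sigma^2+\varepsilon(h-\sigma)\big)=O(h^2-\sigma^2).$$

The summands of $N'\nabla\ell(z_0)$ are bounded. Their second moments are at most $Cf\,\mathbb E|G_h(t_i+\Delta_i)-y_i|\le Cfh$. Bernstein's inequality now bounds $\|\nabla\ell(z_0)\|$ by the right side of (9).

If $\|z-v\|\le h/(4\kappa+4)$, then $|\langle\hat u_i,z\rangle-t_i|\le h$ for all $i$. For all such $z$,

$$\nabla^2\ell(z)\succeq\frac{c}{hN'}\sum_{i\text{ observed}}\mathbf 1\{\operatorname{dist}(t_i,\mathcal B)\le h\}\,\hat u_i\hat u_i^T.$$

By (4), the right side has expectation at least $cI$ when $\varepsilon$ is small. By entrywise Bernstein inequalities, it is at least $cI/2$ with probability $1-Ce^{-s}$.

The constants in the hypotheses can be chosen so that $\|z_0-v\|$ and $\|\nabla\ell(z_0)\|$ are arbitrarily small multiples of $h$. Strong convexity on this ball then gives an interior minimizer within $C\|\nabla\ell(z_0)\|$ of $z_0$. By convexity it is the unique global minimizer. □

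### Initialization

**Lemma 6** *Fix $\varepsilon_0>0$, and suppose that $fn_0\ge C(\varepsilon_0)\log(m+n)$. From an $n_0\times n_0$ block one can construct a labelling rule in polynomial time with the following property. With probability at least $1-(m+n)^{-4}$ there is a matrix $A$, depending only on the block and the pair, such that a new row satisfies*

$$\|A^{-1}\hat u-u\|\le\varepsilon_0$$

*with conditional probability at least $1-(m+n)^{-4}$. The norms of $A$ and $A^{-1}$ are bounded by the constant of Lemma 3.*

*Proof*

**The fit.** Fix a small $\eta>0$. Measure the distance between pairs of laws by the sum of the two Wasserstein-1 distances. Choose a finite $\eta$-net of $\mathcal P$, and a finite $\eta$-net $\mathcal G$ of the ball of radius $\kappa$. Call an assignment $u_i',v_j'\in\mathcal G$ *feasible* if its empirical laws are within $4\eta$ of a member of the first net.

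With the required probability, the true empirical laws are within $\eta$ of $(\mu,\nu)$. This follows from Hoeffding's inequality on a fine finite partition. Rounding the true factors to $\mathcal G$ then gives a feasible assignment.

Put $P_{ij}=G_\sigma(\langle u_i,v_j\rangle)$ and $P'_{ij}=G_\sigma(\langle u_i',v_j'\rangle)$. We first find a feasible assignment that minimizes $\|P'-P\|_F^2/n_0^2$ to within $\eta$.

Let $X$ have entries $y_{ij}\mathbf 1_{(i,j)\in\Omega}/f$. Given the factors, the entries of $X-P$ are independent and centered, bounded by $K/f$, and of variance at most $K^2/f$. The matrix Bernstein inequality [27] gives

$$\mathbb P(\|X-P\|>t)\le2n_0\exp\Big(-\frac{t^2/2}{n_0K^2/f+Kt/(3f)}\Big).$$

For any fixed $\zeta\in(0,1)$, we may therefore assume $\|X-P\|\le\zeta n_0$.

Keep the singular values of $X$ above $2\zeta n_0$. The resulting matrix $X_1$ has rank at most $K^2/\zeta^2$, and $\|X_1-P\|\le3\zeta n_0$. In each unit singular vector, set entries of absolute value above $1/(\zeta'\sqrt{n_0})$ to zero, and round the others to multiples of $\zeta'/\sqrt{n_0}$. This changes the vector by at most $2\zeta'\sqrt{n_0}$ in $\ell_1$.

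For a small constant $\zeta'$, the resulting matrix $X_2$ satisfies $\sum_{ij}|(X_2-X_1)_{ij}|\le\zeta n_0^2$. It is constant on the cells of a partition into a bounded number of row classes and column classes.

Every $P'$ has rank at most $|\mathcal G|$ and entries at most $K$. Hence

$$|\langle P',X_2-P\rangle|\le C\sqrt{|\mathcal G|}\,\zeta n_0^2.$$

For small $\zeta$, minimizing $\|P'-X_2\|_F^2$ over feasible assignments gives the desired accuracy. Both this objective and feasibility depend only on how many members of each class receive each grid point. There are polynomially many such tables of counts.

**The rule.** Let $\mathcal G'$ be an $\eta$-net of the ball of radius $C\kappa$, with $C$ from Lemma 3. Label a new row by the point $z\in\mathcal G'$ that minimizes

$$\frac1{fn_0}\sum_{j\text{ observed}}\big(y_j-G_\sigma(\langle z,v_j'\rangle)\big)^2.$$

Apart from a term independent of $z$, its conditional mean is

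$$D(z,u)=\frac1{n_0}\sum_j\big(G_\sigma(\langle z,v_j'\rangle)-G_\sigma(\langle u,v_j\rangle)\big)^2.$$

By Bernstein's inequality, the label minimizes $D(\cdot,u)$ over $\mathcal G'$ to within $2\eta$, with the required probability.

**Accuracy.** It remains to prove a deterministic claim. For small enough $\eta$, there is a matrix $A$ with the stated bounds such that every such near-minimizer satisfies $\|A^{-1}z-u\|\le\varepsilon_0$, for every $u\in\operatorname{supp}\mu$.

Suppose that counterexamples exist with $\eta\to0$. Along a subsequence, the noise levels converge, and the true pairs and the nearby net pairs converge in $\mathcal P$. The empirical laws of $(u_i,u_i')$ and $(v_j,v_j')$ converge to couplings of the limiting laws.

By (E2), $\|P'-P\|_F/n_0\to0$ for the rounded true factors, and hence also for the selected assignment. The limiting couplings satisfy Lemma 3. Let $A$ be the resulting matrix.

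Each counterexample has a pair $(u,z)$ violating the claim for this $A$. Pass to a subsequence on which these pairs converge to $(u_\infty,z_\infty)$. By (E2), $D$ tends to zero at the grid point nearest $Au$, and therefore also at $z$. For the limiting $\nu$ and $\sigma$,

$$\int\big(G_\sigma(\langle A^{-1}z_\infty,v\rangle)-G_\sigma(\langle u_\infty,v\rangle)\big)^2\nu(v)\,dv=0.$$

The transpose of (5) holds uniformly along the sequence and passes to the limit. It gives $A^{-1}z_\infty=u_\infty$, a contradiction. □

## Appendix 5

### Proof of Theorem 1

**Constants.** Take $M,J$ from Lemma 4 and put $\theta=1/(32JM)$. Apply Lemma 5 with the parameters (3), error bound $2M\varepsilon$, and $s$ a large multiple of $\log(m+n)$. The right side of (9) is at most

$$C\Big(\frac{M^2}{C_1}+C_1^2\varepsilon_0+\frac1{\sqrt{C_2}}\Big)\varepsilon.$$

The batch inherited from the preceding phase is smaller by only a constant factor, so the same bound applies to it. Choose $C_1$ large, then $\varepsilon_0$ small, then $C_2$ large. The hypotheses of Lemma 5 then hold, its error is at most $\theta\varepsilon$, and its failure probability is at most $(m+n)^{-4}$.

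The batch sizes grow geometrically. With $\varepsilon_*=C_3(\lambda+\sqrt{\sigma\lambda})$ and $C_3\ge1$, their sum is at most

$$\frac{C\log(m+n)}{f}\Big(\frac1{\varepsilon_*}+\frac{\sigma}{\varepsilon_*^2}\Big)\le\frac{2C\min(m,n)}{C_3}.$$

For large $C_3$ they fit in the training pool. Finally, choose the constant in $N\ge C\log(m+n)$ so that Lemma 6 applies and $\varepsilon_*\le\varepsilon_0$.

**Coordinates and independence.** If $\hat u_i=A(u_i+\delta_i)$, then (2) depends on $z$ only through $\langle u_i+\delta_i,A^Tz\rangle$. Lemma 5 therefore applies to $A^T\hat v$. We measure row errors after multiplying labels by $A^{-1}$, and column errors after multiplying them by $A^T$.

For the analysis, modify the algorithm in two ways. Replace any initial error larger than $\varepsilon_0$ by zero. At later steps, replace the residual in (9) by zero if it is undefined or exceeds $\theta\varepsilon$.

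A point's label uses only earlier batches and that point's own entries on the preceding batch. Conditional on the earlier batches, the pairs consisting of a factor and its modified error are therefore independent and identically distributed within a batch. Their entries on the next batch have fresh noise and losses. Lemma 5 can thus be applied conditionally at every step.

**One phase.** Suppose that the phase begins with row errors at most $\varepsilon$. Let $\bar\delta_j$ be the conditional mean error field of its $j$th batch, given the earlier batches. The error of a point in the next batch is

$$-T\bar\delta_j(v)+r\qquad\text{or}\qquad-T'\bar\delta_j(u)+r,\qquad\|r\|\le\theta\varepsilon.$$

Take conditional means and iterate. By Lemma 4, every error in the phase is at most $M\varepsilon+2JM\theta\varepsilon\le2M\varepsilon$, as required above.

After $2J$ steps, a row error differs from $S^J\bar\delta_0(u)$ by at most $2JM\theta\varepsilon=\varepsilon/16$. It therefore equals $Bu+e$, where $\|B\|\le C\varepsilon$ and $\|e\|\le\varepsilon/8$. The matrix $B$ is determined by earlier batches. Since

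$$A(u+Bu+e)=A(I+B)\big(u+(I+B)^{-1}e\big),$$

replacing $A$ by $A(I+B)$ leaves errors at most $\varepsilon/2$. This completes the induction.

The norms of the matrices $B$ sum to $O(\varepsilon_0)$, so all coordinate matrices and their inverses stay bounded. The ball constraint in Section 4 is consequently inactive.

**Output.** The last phase has $\varepsilon<2\varepsilon_*$. The two output steps give

$$\hat v_j=A^{-T}\big(v_j+O(\varepsilon_*)\big),\qquad\hat u_i=A\big(u_i+O(\varepsilon_*)\big)$$

with the same $A$. Their inner products satisfy (1). A union bound over all labelled points and the four runs shows that the modified and actual algorithms agree with probability at least $1-1/(m+n)$.

After initialization, the algorithm solves $O(m+n)$ convex problems in $d$ variables. Inverse-polynomial accuracy suffices, because the objectives are strongly convex near their minimizers and the additional error can be included in $r$. The running time is polynomial. □

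## Appendix 6

### Proof of Theorem 2

By symmetry, assume $m\le n$. Put $\varepsilon=c_1(\lambda_0+\sqrt{\sigma\lambda_0})$ for a small constant $c_1$. Then $\varepsilon^2/(\varepsilon+\sigma)\le2c_1\lambda_0$.

**One entry.** Let $p_l(t)$ be the probability of level $l$ at load $t$, and define

$$g(t)=\sup_{|s|\le\kappa\varepsilon}\Big(1-\sum_l\sqrt{p_l(t)p_l(t+s)}\Big).$$

We first show that

$$\int g(t)\,dt\le\frac{C\varepsilon^2}{\varepsilon+\sigma}.\tag{10}$$

If $\sigma\le\varepsilon$, bound the squared Hellinger distance by total variation. Then $g(t)$ is at most the probability that $t+\sigma Z$ is within $\kappa\varepsilon$ of a boundary. This integrates to $O(\varepsilon)$.

If $\sigma>\varepsilon$, then $g(t)\le C\varepsilon^2\sup_{|s|\le\kappa\varepsilon}\mathcal J(t+s)$, where the Fisher information satisfies

$$\sigma^2\mathcal J(t)=\sum_l\frac{\mathbb E[Z\mathbf 1_{Y=l}]^2}{p_l(t)}\le1.$$

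Suppose that $t$ is at distance $D\sigma\ge\sigma$ from the nearest boundary. Its own bin has probability at least $1/2$, and all other bins require $|Z|\ge D$. Cauchy–Schwarz and $\mathbb EZ=0$ give $\sigma^2\mathcal J(t)\le3\,\mathbb E[Z^2\mathbf 1_{|Z|\ge D}]$. Integration proves (10).

**Many columns.** Fix a unit vector $e$. The density $\nu$ is bounded below on some ball. For small $c_1$, it is therefore a mixture in which a component of fixed weight $\theta>0$ is the law of $w+\xi\varepsilon e$. Here $w$ is uniform on a fixed smaller ball, and $\xi$ is an independent fair bit.

Reveal all row factors $U$, all mixture indicators, the vectors $w$, and all column factors outside this component. For one remaining bit, the Hellinger affinity between the two laws of the column is at least $\prod_i(1-fg(\langle u_i,w\rangle))$. The error of a test is at least a quarter of the squared affinity.

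Given $U$, the columns are independent. The probability of finding all remaining bits is thus at most $(1-\theta F(U)/4)^n$, where

$$F(U)=\mathbb E_w\prod_{i=1}^m\big(1-fg(\langle u_i,w\rangle)\big)^2.$$

The inner product $\langle u,w\rangle$ has a bounded density when either argument is fixed in its support. By (10), averaging $1-(1-fg(\langle u,w\rangle))^2$ over either argument gives at most

$$\beta=Cc_1\frac{\log m}{m}.$$

For small $c_1$, it follows that $\mathbb EF\ge(1-\beta)^m\ge m^{-1/4}$. Changing one row changes $F$ by at most $\beta$, so the Efron–Stein inequality gives $\operatorname{Var}F\le m\beta^2$. By Chebyshev's inequality, $F\ge m^{-1/4}/2$ with probability tending to one. Since $n\ge m$, the probability of finding all bits tends to zero.

With probability tending to one, $\max_i|\langle u_i,e\rangle|\ge c$. On this event, an estimate with entrywise error below $c\varepsilon/2$ determines every bit. The probability of such an estimate therefore tends to zero. □

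## Appendix 7

### Proof of Proposition 1

In case (a), let $\omega$ be the finite boundary, which is nonzero by (A2). For a small nonzero vector $b$, set

$$u'=u+b,\qquad v'=\frac{v}{1+\langle b,v\rangle/\omega}.$$

Then

$$\langle u',v'\rangle-\omega=\frac{\langle u,v\rangle-\omega}{1+\langle b,v\rangle/\omega},$$

so the reports are unchanged.

In case (b), for small $\eta>0$ define

$$\psi(x)=x\exp\Big(\eta\sin\frac{2\pi\log x}{\log(\omega_2/\omega_1)}\Big).$$

This increasing map commutes with multiplication by $\omega_2/\omega_1$. Set $u'=\psi(u)$ and $v'=\omega_1/\psi(\omega_1/v)$. For $l=1,2$,

$$uv\ge\omega_l\iff\psi(u)\ge\psi(\omega_l/v)\iff u'v'\ge\omega_l.$$

In both cases the maps are smooth diffeomorphisms near the supports and preserve equality with each boundary. They therefore preserve (A1) and (A2), with a larger $\kappa$. The inner product changes with positive probability, and the law of large numbers completes the proof. □

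### Proof of Proposition 2

For a user in group $g$ with factor $v$, let $F=G_\sigma(\langle u^{(g)},v\rangle)$, viewed in $L^2$ of the joint row law. This element depends continuously on $(\sigma,v)$.

Elements from different groups are never equal. For $\sigma=0$ this is distinguishability. For $\sigma>0$, equality would force equal loads almost surely, contradicting the same assumption. By compactness, different groups are at distance at least some $\gamma>0$, uniformly in $\sigma$.

Let $X_j$ be the column with entries $y_{ij}\mathbf 1_{(i,j)\in\Omega}/f$, and define

$$D(j,j')=\max_{k\ne j,j'}\frac{|\langle X_j-X_{j'},X_k\rangle|}{m}.$$

Fix a small $\eta>0$. Under the size assumptions, two events hold with probability at least $1-1/m$. First, Bernstein's inequality gives

$$\Big|\frac{\langle X_j,X_k\rangle}{m}-\langle F_j,F_k\rangle\Big|\le\eta\qquad(j\ne k).$$

Second, by a finite covering argument, every ball of radius $\eta$ centered in $\operatorname{supp}\nu_g$ contains at least three factors from group $g$.

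For users in different groups, $F_j-F_{j'}$ has inner product at least $\gamma^2/2$ in absolute value with one of $F_j,F_{j'}$. Choosing a nearby third user shows that $D(j,j')\ge\gamma^2/4$ for small $\eta$.

Within a group, join users whose factors are within $3\eta$. This graph is connected because the support is connected. For small $\eta$, every edge has $D<\gamma^2/4$. Single-linkage clustering, stopped at $p$ clusters, therefore returns the true groups. Apply Theorem 1 to each true group and take a union bound. □
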